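\documentclass{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{A compactness proof of global convergence for trust-region optimization
with on-the-fly model hyperreduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the global convergence theorem of Wen and Zahr for
their EQP/TR method, which solves optimization problems constrained by large
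nonlinear systems by building a hyperreduced model at each trust-region center.
The existing proof combines residual-based error estimates for the state,
adjoint, and gradient of two models with an external trust-region theorem. Our
proof needs no such estimates. The bases and quadrature weights generated by
the method lie in a compact set, and a model trained with zero tolerance has the
exact gradient, so the model gradients are asymptotically exact by continuity.
A classical trust-region argument, given in full, completes the proof. The most
advanced tool is the implicit function theorem, and none of the ten Lipschitz
hypotheses of the original theorem is used. Two scalar examples show that the
uniformity and boundedness conditions we keep from the original analysis cannot
simply be omitted.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Optimization with a discretized partial differential equation as a constraint
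is expensive because every evaluation of the objective requires a large
nonlinear solve. Projection onto a reduced basis lowers the number of unknowns,
and the empirical quadrature procedure (EQP) \cite{YP} lowers the cost of
assembly by replacing the sum over all elements with a sparse weighted sum. The
EQP/TR method of Wen and Zahr \cite{WZ} rebuilds the basis and the weights at
every center $\mu_k$ of a trust-region iteration. Their main theorem
\cite[Theorem~2]{WZ} states that the models $m_k$ and the unreduced objective
$f$ satisfy
\begin{equation}\label{eqn:main}
 \liminf_{k\to\infty}\norm{\nabla m_k(\mu_k)}
 =\liminf_{k\to\infty}\norm{\nabla f(\mu_k)}=0,
\end{equation}
however many of the earlier snapshots are retained in the basis.

Optimization methods with inexact gradients are usually analyzed in one of two
ways. The first is quantitative: the gradient error is bounded in terms of the
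model gradient or the trust-region radius \cite{Carter,Kouri,GU}. For adjoint
gradients, such a bound is obtained by propagating residuals to the state, then
to the adjoint, and then to the gradient \cite{ZCK,MB}. The proof in \cite{WZ}
is of this type. It applies Propositions~A.1 and~A.2 of \cite{ZCK} to both the
unreduced and the hyperreduced model, joins the two estimates through the
intermediate reduced model, and invokes Theorem~4.3 of \cite{Kouri}. The
extension to side constraints \cite{WZ2} is also built on error estimates, and
we know of no proof of \eqref{eqn:main} that avoids them.

The second way is qualitative. Building on the work of Powell \cite{Powell},
Mor\'e \cite{More} analyzed trust-region methods whose gradient error is only
required to vanish when the iterates converge. The consistent approximations of
Polak and Pironneau \cite{Polak,PP} treat adaptive discretizations in a similar
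spirit. Our trust-region argument is an adaptation of that of Powell and
Mor\'e, and we claim no novelty for it. The use of a Lagrangian with a fixed
multiplier to differentiate an objective is also classical \cite{Cea}.

The contribution of this work is the observation that EQP/TR supplies the
compactness that the qualitative approach needs. Its bases are orthonormal, and
the linear program that makes its weights sparse also makes them bounded. One
can therefore pass to a limit model, for which the training constraints hold
exactly and there is no error to estimate. This gives
\begin{enumerate}[label=(\roman*)]
 \item a self-contained proof of \eqref{eqn:main} from a single lemma, with no
 error bound for the state, adjoint, or gradient, and
 \item weaker hypotheses, with no Lipschitz conditions, no bounds on solution
 sets, and no second derivatives of $f$.
\end{enumerate}
The analysis in \cite{WZ} uses constants independent of the weights and a
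bounded parameter set, although the statement of its Theorem~2 does not repeat
these conditions. We prove the theorem in the same setting
(Corollary~\ref{cor:wz}) and show that it is false if either condition is
simply dropped.

Section~\ref{sec:problem} poses the optimization problem.
Section~\ref{sec:hyper} recalls the hyperreduced model and proves the lemma.
Section~\ref{sec:tr} recalls the algorithm and proves its convergence, and
Section~\ref{sec:concl} concludes. The counterexamples, which are not part of
the proof, are in \ref{sec:app}.

\section{Problem formulation}
\label{sec:problem}
In this section, we fix the notation for the high-dimensional model (HDM). Let
$u\in\R^{N_u}$ be the state and $\mu\in\R^{N_\mu}$ the parameter. Let
$r_e(u,\mu)\in\R^{N_u}$ and $j_e(u,\mu)\in\R$ be the contributions of element
$e$ to the residual and the quantity of interest, with the assembly operators
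absorbed in the notation. For weights $\rho\in\R^{N_e}$, define
\begin{equation}
 r(u,\mu;\rho)=\sum_{e=1}^{N_e}\rho_e r_e(u,\mu),\qquad
 j(u,\mu;\rho)=\sum_{e=1}^{N_e}\rho_e j_e(u,\mu),
\end{equation}
and the Lagrangian
$\Lcal(u,\lambda,\mu;\rho)=j(u,\mu;\rho)-\lambda^Tr(u,\mu;\rho)$. We write
$\nabla\Lcal$ for the gradient in the first three arguments, split into three
blocks.

The HDM has the weights $\one=(1,\dots,1)$. Its state $u^\star(\mu)$ solves
$r(u,\mu;\one)=0$, and the function to be minimized over $\R^{N_\mu}$ is
\begin{equation}
 f(\mu)=j(u^\star(\mu),\mu;\one).
\end{equation}
Its adjoint is $\lambda^\star(\mu)=(\partial_ur)^{-T}\nabla_uj$, evaluated at
$(u^\star(\mu),\mu;\one)$. Under Assumption~\ref{assum:model} below, the state
is unique and the Jacobian there is invertible. By the implicit function
theorem, $u^\star$ and $f$ are then $C^1$ and $\lambda^\star$ is continuous. The
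adjoint equation, the state equation, and the adjoint formula for the gradient
together read
\begin{equation}\label{eqn:hdm}
 \nabla\Lcal(u^\star(\mu),\lambda^\star(\mu),\mu;\one)=(0,0,\nabla f(\mu)).
\end{equation}

\section{Hyperreduction}
\label{sec:hyper}
In this section, we recall the hyperreduced model of \cite{WZ}
(Section~\ref{sec:hyper:form}) and its training (Section~\ref{sec:hyper:train}).
We then show that its gradient becomes exact as the training tolerance vanishes
(Section~\ref{sec:hyper:cons}).

\subsection{Formulation}
\label{sec:hyper:form}
A \emph{basis} is a matrix $\Phi\in\R^{N_u\times n}$, $n\le N_u$, with
orthonormal columns. Let $\Rcal\subset\R^{N_e}$ be a set of admissible weights
with $\one\in\Rcal$. For $\rho\in\Rcal$, the hyperreduced state
$\tilde y_\Phi(\mu;\rho)$ is the solution $y\in\R^n$ of
\begin{equation}\label{eqn:eqp}
 \Phi^Tr(\Phi y,\mu;\rho)=0.
\end{equation}
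The hyperreduced objective and Lagrangian are
\begin{equation}
 \tilde f_\Phi(\mu;\rho)=j(\Phi\tilde y_\Phi(\mu;\rho),\mu;\rho),\qquad
 \Lcal_\Phi(y,z,\mu;\rho)=\Lcal(\Phi y,\Phi z,\mu;\rho).
\end{equation}
The case $\rho=\one$ is the Galerkin reduced-order model (ROM), and the case
$\rho=\one$, $\Phi=I$ is the HDM.

\begin{assume}\label{assum:model}
The following hold for every basis $\Phi$ and every $\mu$.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=(A\arabic*),leftmargin=*]
 \item\label{A1} For $\rho\in\Rcal$, the functions $r(\cdot,\cdot\,;\rho)$ and
 $j(\cdot,\cdot\,;\rho)$ are $C^1$.
 \item\label{A2} For $\rho\in\Rcal$, equation \eqref{eqn:eqp} has exactly one
 solution.
 \item\label{A3} For $\rho$ in the closure $\overline\Rcal$, the Jacobian
 $\Phi^T\partial_ur(\Phi y,\mu;\rho)\Phi$ is invertible at each solution of
 \eqref{eqn:eqp}.
\end{enumerate}
\end{assume}
Since $r$ and $j$ are linear in $\rho$, \ref{A1} makes them jointly $C^1$ in
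$(u,\mu,\rho)$ for $\rho$ in the linear space
$\operatorname{span}\Rcal\supset\overline\Rcal$.

\subsection{Training}
\label{sec:hyper:train}
Up to sign, the three blocks of $\nabla\Lcal_\Phi$ are the hyperreduced adjoint
residual, primal residual, and gradient reconstruction of \cite{WZ}. The ROM
state and adjoint at $\mu$ form the unique pair $(\hat y,\hat z)$ at which the
first two blocks vanish for $\rho=\one$. The three mandatory EQP constraints,
called $\Ccal^{\mathtt{ra}}$, $\Ccal^{\mathtt{rp}}$, and $\Ccal^{\mathtt{ga}}$ in
\cite{WZ}, limit the change in each block when $\one$ is replaced by $\rho$. If
their tolerances are at most $\delta$, they give
\begin{equation}\label{eqn:constr}
 \norm{\nabla\Lcal_\Phi(\hat y,\hat z,\mu;\rho)
      -\nabla\Lcal_\Phi(\hat y,\hat z,\mu;\one)}_\infty\le\delta.
\end{equation}
We say that $(\Phi,\rho)$ is \emph{trained at $\mu$ with tolerance $\delta$} if
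\begin{enumerate}[label=(\alph*)]
 \item $\Phi$ is a basis whose range contains $u^\star(\mu)$ and
 $\lambda^\star(\mu)$, and
 \item $\rho$ minimizes $\sum_e\rho_e$ among the nonnegative vectors of a set
 $\Ccal$, where $\one\in\Ccal\subset\Rcal$ and \eqref{eqn:constr} holds on
 $\Ccal$.
\end{enumerate}
The optional constraints and additional training parameters of \cite{WZ} may be
included in $\Ccal$, because $\one$ satisfies all of them.

Training has two immediate consequences. First, comparison with $\one$ in (b)
gives
\begin{equation}\label{eqn:bounded}
 \rho\in[0,N_e]^{N_e}.
\end{equation}
Second, by (a) and \eqref{eqn:hdm}, the gradient
$\nabla\Lcal_\Phi(\cdot,\cdot,\mu;\one)$ equals $(0,0,\nabla f(\mu))$ at the
pair $(\Phi^Tu^\star(\mu),\Phi^T\lambda^\star(\mu))$. This pair is therefore
$(\hat y,\hat z)$, and \eqref{eqn:constr} becomes
\begin{equation}\label{eqn:trained}
 \norm{\nabla\Lcal_\Phi(\Phi^Tu^\star(\mu),\Phi^T\lambda^\star(\mu),\mu;\rho)
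       -(0,0,\nabla f(\mu))}_\infty\le\delta.
\end{equation}

\subsection{Gradient consistency}
\label{sec:hyper:cons}
The next lemma takes the place of all the error estimates in the original proof.

\begin{lemma}\label{lem:cons}
Suppose Assumption~\ref{assum:model} holds and $(\Phi_k,\rho_k)$ is trained at
$\mu_k$ with tolerance $\delta_k$. If $\mu_k\to\bar\mu$ and $\delta_k\to0$, then
$\nabla\tilde f_{\Phi_k}(\mu_k;\rho_k)\to\nabla f(\bar\mu)$.
\end{lemma}
\begin{proof}
It suffices to show that every subsequence has a further subsequence with this
limit. By orthonormality and \eqref{eqn:bounded}, we may thus assume that all
$\Phi_k$ have the same number $n$ of columns, that they converge to a basis
$\bar\Phi$, and that $\rho_k\to\bar\rho\in\overline\Rcal$. Put
$\bar y=\bar\Phi^Tu^\star(\bar\mu)$ and
$\bar z=\bar\Phi^T\lambda^\star(\bar\mu)$. In the limit, \eqref{eqn:trained}
gives
\begin{equation}\label{eqn:limit}
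 \nabla\Lcal_{\bar\Phi}(\bar y,\bar z,\bar\mu;\bar\rho)=(0,0,\nabla f(\bar\mu)).
\end{equation}

The second block says that $\bar y$ solves \eqref{eqn:eqp} for the triple
$(\bar\mu,\bar\Phi,\bar\rho)$. By \ref{A3} and the implicit function theorem,
$\bar y$ extends to a $C^1$ solution $Y(\mu,\Phi,\rho)$ of \eqref{eqn:eqp} on a
neighborhood of this triple in
$\R^{N_\mu}\times\R^{N_u\times n}\times\operatorname{span}\Rcal$. Define the
$C^1$ function
\[
 h(\mu,\Phi,\rho)=j(\Phi Y,\mu;\rho)=\Lcal_\Phi(Y,\bar z,\mu;\rho),
\]
where the second equality holds because $Y$ solves \eqref{eqn:eqp}. For large
$k$, uniqueness \ref{A2} gives
$\tilde f_{\Phi_k}(\cdot\,;\rho_k)=h(\cdot,\Phi_k,\rho_k)$ near $\mu_k$. The
continuity of $\nabla_\mu h$, the chain rule, and \eqref{eqn:limit} now yield
\[
 \nabla\tilde f_{\Phi_k}(\mu_k;\rho_k)\to
 \nabla_\mu h(\bar\mu,\bar\Phi,\bar\rho)
 =(\partial_\mu Y)^T\nabla_y\Lcal_{\bar\Phi}+\nabla_\mu\Lcal_{\bar\Phi}
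 =\nabla f(\bar\mu).\qedhere
\]
\end{proof}

\section{Global convergence of the trust-region method with hyperreduced models}
\label{sec:tr}
In this section, we state the EQP/TR method (Section~\ref{sec:tr:alg}) and
deduce its convergence from Lemma~\ref{lem:cons} (Section~\ref{sec:tr:conv}).

\subsection{The EQP/TR method}
\label{sec:tr:alg}
Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1\le\gamma_2<1$, constants
$\kappa,\kappa_c>0$, a starting point $\mu_0$, and radii
$0<\Delta_0\le\Delta_{\max}$. Iteration $k$ of \cite[Algorithm~2]{WZ} has the
following form.
\begin{enumerate}
 \item \textbf{Model update.} Train $(\Phi_k,\rho_k)$ at $\mu_k$ with a tolerance
 \begin{equation}\label{eqn:tol}
  \delta_k\le\kappa\min\{\norm{g_k},\Delta_k\},\qquad\text{where}\quad
  g_k=\nabla\tilde f_{\Phi_k}(\mu_k;\rho_k).
 \end{equation}
 Set $m_k(\mu_k+s)=\tilde f_{\Phi_k}(\mu_k;\rho_k)+g_k^Ts+\frac12s^TH_ks$, so
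 that $\nabla m_k(\mu_k)=g_k$.
 \item \textbf{Step computation.} Find $s_k$ with $\norm{s_k}\le\Delta_k$ that
 achieves a fraction of the Cauchy decrease,
 \begin{equation}\label{eqn:cauchy}
  \mathrm{pred}_k:=m_k(\mu_k)-m_k(\mu_k+s_k)\ge
  \kappa_c\norm{g_k}\min\left\{\Delta_k,\frac{\norm{g_k}}{1+\norm{H_k}}\right\}.
 \end{equation}
 \item \textbf{Step acceptance.} Let
 $\varrho_k=(f(\mu_k)-f(\mu_k+s_k))/\mathrm{pred}_k$. If $\varrho_k\ge\eta_1$,
 accept the step and set $\mu_{k+1}=\mu_k+s_k$. Otherwise set $\mu_{k+1}=\mu_k$.
 \item \textbf{Radius update.} Choose $\Delta_{k+1}$ in
 $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ if $\varrho_k<\eta_1$, in
 $[\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\varrho_k<\eta_2$, and in
 $[\Delta_k,\Delta_{\max}]$ if $\varrho_k\ge\eta_2$.
\end{enumerate}
In \cite{WZ}, $H_k$ is the Hessian of $\tilde f_{\Phi_k}(\cdot\,;\rho_k)$ at
$\mu_k$, and $\Phi_k$ is obtained by orthonormalizing $u^\star(\mu_k)$,
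$\lambda^\star(\mu_k)$, $p_k$ state modes, $q_k$ adjoint modes, and optionally
the initial sensitivities. Here $H_k$ may be any symmetric matrix, and the
additional columns of $\Phi_k$ are arbitrary.

If $g_k=0$, then $\delta_k=0$, and Lemma~\ref{lem:cons} applied to a constant
sequence gives $\nabla f(\mu_k)=0$. In that case the method stops and we regard
all sequences as constant from then on.

\subsection{Global convergence}
\label{sec:tr:conv}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assum:model} holds, $f$ is bounded below, and
$\sup_k\norm{H_k}<\infty$. Then $\liminf_k\norm{g_k}=0$. If the centers $\mu_k$
lie in a bounded set, then also $\liminf_k\norm{\nabla f(\mu_k)}=0$.
\end{theorem}
\begin{proof}
Suppose that $\liminf_k\norm{g_k}>0$. Since $H_k$ and $\Delta_k$ are bounded,
\eqref{eqn:cauchy} gives a constant $c>0$ with $\mathrm{pred}_k\ge c\Delta_k$ for
all large $k$. Each accepted step then lowers $f$ by at least $\eta_1c\Delta_k$,
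so the radii of the accepted steps have a finite sum. Hence $\mu_k$ converges to
some $\bar\mu$. Moreover, $\inf_k\Delta_k=0$. This follows from the finite sum
if infinitely many steps are accepted, and from $\gamma_2<1$ otherwise.

Now let $k\to\infty$ through the infinitely many indices at which $\Delta_{k+1}$
is smaller than all earlier radii. For these indices, the radius update gives
$\varrho_k<\eta_2$ and $\Delta_k\le\Delta_{k+1}/\gamma_1\to0$. By \eqref{eqn:tol}
and Lemma~\ref{lem:cons}, $g_k\to\nabla f(\bar\mu)$. By the mean value theorem,
$f(\mu_k+s_k)-f(\mu_k)=\nabla f(\xi_k)^Ts_k$ for points $\xi_k\to\bar\mu$.
Therefore
\[
 |1-\varrho_k|
 =\frac{\left|(\nabla f(\xi_k)-g_k)^Ts_k-\frac12s_k^TH_ks_k\right|}{\mathrm{pred}_k}
 \le\frac{\norm{\nabla f(\xi_k)-g_k}+\frac12\norm{H_k}\Delta_k}{c}\to0,
\]
which contradicts $\varrho_k<\eta_2<1$. This proves the first claim.

If the centers are bounded, choose a subsequence along which $g_k\to0$ and
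$\mu_k$ converges to some $\bar\mu$. By \eqref{eqn:tol} and
Lemma~\ref{lem:cons}, $\nabla f(\bar\mu)=\lim g_k=0$. Hence
$\nabla f(\mu_k)\to0$ along this subsequence.
\end{proof}

It remains to match the hypotheses with those of \cite{WZ}, whose analysis takes
place under two conditions.
\begin{enumerate}
 \item[\textbf{(U)}] The bounds in Assumption~3 of \cite{WZ} do not depend on
 $\rho\in\Rcal$. That assumption is used in this sense there: Theorem~1 asserts
 one set of constants for all $\rho\in\Rcal$, and the proof of Theorem~2 uses
 the same constants for all $k$.
 \item[\textbf{(B)}] The centers lie in a bounded set. Lemmas~1 and~2 of
 \cite{WZ}, which are applied at every center, are stated for a bounded
 parameter set.
\end{enumerate}

\begin{corollary}[Theorem 2 of \cite{WZ}]\label{cor:wz}
In the setting \textup{(U)}, \textup{(B)}, suppose that \textup{(AT1)--(AT3)} and
Assumptions~2--3 of \cite{WZ} hold and that $\Rcal$ contains the constraint set
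of every iteration. Then \eqref{eqn:main} holds for every choice of $p_k$ and
$q_k$.
\end{corollary}
\begin{proof}
Conditions (AT1) and (AT3) include the lower bound on $f$ and the bound on
$H_k$. The smoothness conditions (AR1)--(AR2) with $\Phi=I$ are \ref{A1}, and the
unique solvability condition (AR9) contains \ref{A2}. Condition (AR8) bounds the
inverse of the hyperreduced Jacobian averaged over a segment. For a segment
consisting of one point $y$, it bounds the inverse of
$\Phi^T\partial_ur(\Phi y,\mu;\rho)\Phi$, uniformly in $\rho\in\Rcal$ by (U). A
limit of matrices with uniformly bounded inverses is invertible, so \ref{A3}
holds. Theorem~\ref{thm:main} now applies.
\end{proof}

\begin{remark}
The ten Lipschitz conditions (AH3)--(AH7) and (AR3)--(AR7) of \cite{WZ} were not
used, nor was any uniformity in $\Phi$. Condition (U) serves only to make the
limit Jacobian in Lemma~\ref{lem:cons} invertible. It can be omitted if $\Rcal$
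is closed, or if the bound in (AR8) is uniform along the generated models
$(\Phi_k,\rho_k)$.
\end{remark}

\begin{remark}
As in the trust-region theory of \cite{WZ}, the parameter domain is
$\R^{N_\mu}$. The proof is unchanged if the assumptions hold only on a
neighborhood of a closed convex set that contains all $\mu_k$ and $\mu_k+s_k$.
\end{remark}

\section{Conclusion}
\label{sec:concl}
The global convergence of EQP/TR follows from two features of its training. The
bases and weights lie in a compact set, and the three mandatory constraints
control the full gradient of the hyperreduced Lagrangian. As the tolerances
vanish, every limit model therefore has the exact gradient, and this is all that
a trust-region method requires. The argument gives no rate for the gradient
error, and it relies on the HDM being finite-dimensional. Residual-based
estimates remain the appropriate tool for rates and for mesh-independent
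statements.

\appendix
\section{Role of the uniformity and boundedness conditions}
\label{sec:app}
We show that Corollary~\ref{cor:wz} fails if (U) or (B) is deleted. In both
examples, $N_u=N_\mu=1$, $N_e=2$, $u^\star>0$, and $\lambda^\star=0$. Thus
$\Phi_k=1$ once dependent columns are discarded. We impose only the three
mandatory constraints at $\mu_k$, solve the subproblems exactly, and take
$\eta_1=0.1$, $\eta_2=0.75$, $\gamma_1=\gamma_2=1/2$, and $\Delta_{\max}=1$. We
write the weights as $\rho=(\alpha,\beta)$.

\begin{example}[Failure without (U)]
Let $f$ be smooth and compactly supported, with $f(\mu)=\mu$ on $[-2,2]$. Let
$\chi$ be smooth, with $\chi(u)=1$ for $u\le5/4$ and $\chi(u)=2$ for $u\ge7/4$.
Take
\[
 r_1=u-1+f(\mu),\quad r_2=-f(\mu),\quad j_1=0,\quad j_2=\chi(u)f(\mu),\qquad
 \Rcal=(0,\infty)^2.
\]
Then $u^\star=1$, the objective is $f$, and the hyperreduced state is
$1+(\beta/\alpha-1)f(\mu)$. Assumptions~2--3 of \cite{WZ} hold for each fixed
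$\rho\in\Rcal$, but the inverse Jacobian $1/\alpha$ is unbounded on $\Rcal$.

Suppose $\mu_k=2^{-k}$ and $\Delta_k=\mu_k/2$. Put $\beta_k=1-\mu_k/4$ and
$\alpha_k=\beta_k\mu_k/(1+\mu_k)$. Choose the primal tolerance to be $\alpha_k$
and the other two to be $\mu_k/4$. The adjoint constraint is vacuous, and the
others read
\[
 |\alpha-\beta|\,\mu_k\le\alpha_k,\qquad|\beta-1|\le\mu_k/4.
\]
They force $\beta\ge\beta_k$ and $\alpha\ge\beta_k-\alpha_k/\mu_k=\alpha_k$. So
the constraint set lies in $\Rcal$, and the linear program returns
$(\alpha_k,\beta_k)$. The hyperreduced state at $\mu_k$ is $2$, so the
hyperreduced objective is $2\beta_k\mu$ near $\mu_k$. Thus
$g_k=2\beta_k\in[3/2,2)$ and $H_k=0$, and \eqref{eqn:tol} holds with $\kappa=2$.

The step is $s_k=-\Delta_k$, with $\varrho_k=1/g_k\in[\eta_1,\eta_2)$. It is
accepted and the radius may be halved, which reproduces the same situation at
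$k+1$. Along this bounded run, $g_k\to2$ and $f'(\mu_k)=1$.
\end{example}

\begin{example}[Failure without (B)]\label{ex:unbounded}
Put $\delta_k=2^{-k-2}$. Let $f$ be smooth, with $f$ and $f''$ bounded and
$f(\mu)=2^{-k}+\mu-k$ near each integer $k\ge0$. Let $a:\R\to[1,2]$ be smooth,
and affine with slope $1/\delta_k$ near each such $k$. Take
\[
 r_1=r_2=u-a(\mu),\quad j_1=u,\quad j_2=f(\mu)-u,\qquad\Rcal=[1/2,3/2]^2.
\]
Then $u^\star=a$, the objective is $f$, and the hyperreduced objective is
$(\alpha-\beta)a+\beta f$. Assumptions~2--3 of \cite{WZ} hold with constants
independent of $\mu\in\R$ and $\rho\in\Rcal$.

Suppose $\mu_k=k$ and $\Delta_k=1$, and choose all three tolerances equal to
$\delta_k$. The primal constraint is vacuous, and the others read
$|\alpha-\beta|\le\delta_k$ and $|\beta-1|\le\delta_k$. This set lies in $\Rcal$,
and the linear program returns $(1-2\delta_k,1-\delta_k)$. Thus $g_k=-\delta_k$
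and $H_k=0$, and \eqref{eqn:tol} holds with $\kappa=1$. The step is $s_k=1$, with
$\varrho_k=2$. It is accepted and the radius stays equal to $1$. Along this run
$g_k\to0$, but $f'(\mu_k)=1$ for every $k$.
\end{example}

\begin{remark}[Unbounded centers]
The failure in Example~\ref{ex:unbounded} is due to the unbounded sensitivities
$S_k=\partial_\mu\tilde y_{\Phi_k}(\mu_k;\rho_k)$. If the $S_k$ are bounded and
the bounds in Assumptions~2--3 of \cite{WZ} are independent of $k$, then
Corollary~\ref{cor:wz} holds without (B).

To see this, put $y_k=\Phi_k^Tu^\star(\mu_k)$,
$z_k=\Phi_k^T\lambda^\star(\mu_k)$, and
$\tilde y_k=\tilde y_{\Phi_k}(\mu_k;\rho_k)$. The states are bounded by (AH9) and
(AR9), and $z_k$ is bounded by (AH3) and (AH8). The averaged Jacobian of (AR8)
maps $y_k-\tilde y_k$ to the hyperreduced residual at $y_k$, so
$y_k-\tilde y_k=O(\delta_k)$ by \eqref{eqn:trained}. By (AR4)--(AR7), replacing
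$y_k$ with $\tilde y_k$ changes the first and third blocks in
\eqref{eqn:trained} by $O(\delta_k)$. The chain rule used in
Lemma~\ref{lem:cons}, now at $(\tilde y_k,z_k,\mu_k;\rho_k)$, gives
\[
 g_k=S_k^T\nabla_y\Lcal_{\Phi_k}+\nabla_\mu\Lcal_{\Phi_k}
    =\nabla f(\mu_k)+O(\delta_k).
\]
Hence $\norm{\nabla f(\mu_k)}=O(\norm{g_k})$ by \eqref{eqn:tol}, and
\eqref{eqn:main} follows from the first claim of Theorem~\ref{thm:main}.
\end{remark}

\end{document}
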